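# The Finite-Budget Correction to the Minimax Rate of Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the minimax rate $R^{\mathrm{go}}_\infty$ of fixed-budget best arm identification predicts the best error probability at a finite budget. With $K$ arms and $T\ge K\log T$ rounds, the logarithm of the minimax error differs from this prediction by $O(\sqrt{KT\log T})$, for every class of instances and every complexity measure. The upper bound comes from an algorithm that removes the delay from delayed optimal tracking and reduces its overhead from $K^2$ to $K$. Our main result is that the order $\sqrt{KT}$ is optimal up to logarithmic factors.

Even for a fixed problem, the optimal error need not be an exponential times a polynomial. We give a Gaussian class on which every algorithm falls short of the rate by a factor $e^{cT^{1/3}}$. For every pair of Bernoulli instances, we determine the coefficient of $T^{1/3}$ exactly and show that it can be negative.

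## 1 Introduction

We study best arm identification (BAI) with $K$ arms and a budget of $T$ rounds. The vector of means $\mathbf P=(P_1,\dots,P_K)$ is an unknown member of a known class $\mathcal C$. In round $t$ the forecaster selects an arm $I_t$ and observes a reward $X_t$ with mean $P_{I_t}$. It finally recommends an arm $J$. The probability of error, $\mathrm{PoE}(\mathbf P)$, is the probability that $J$ differs from the best arm $i^*(\mathbf P)$.

In general no algorithm is best on all instances at once. Komiyama, Tsuchiya and Honda (2022), henceforth KTH, therefore fixed a complexity measure $H$ and identified the largest $R$ for which $\mathrm{PoE}(\mathbf P)\le\exp(-TR/H(\mathbf P)+o(T))$ can hold on all instances. They denoted it by $R^{\mathrm{go}}_\infty$ and approached it by delayed optimal tracking (DOT).

### 1.1 Minimax optimality at a finite budget

The rate is informative only when the $o(T)$ term is small. Write $g(\mathbf P)=R^{\mathrm{go}}_\infty/H(\mathbf P)$ and define the *remainder*

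$$\rho_T=\log\ \inf_{\text{algorithms}}\ \sup_{\mathbf P\in\mathcal C}\ e^{Tg(\mathbf P)}\,\mathrm{PoE}(\mathbf P).\tag{1}$$

For $H\equiv1$, the minimax error is exactly $\exp(-TR^{\mathrm{go}}_\infty+\rho_T)$.

In classical testing among finitely many hypotheses, the corresponding remainder is $O(\log T)$ (Bahadur and Ranga Rao, 1960). The guarantee of DOT is much weaker. To lose only a fraction $\epsilon$ of the rate, it uses about $K/\epsilon$ batches and pays an additive term of order $K^2\log T/\epsilon$ in the exponent (KTH, Theorem 5). The matching lower bound is purely asymptotic. This leaves open whether the large overhead comes from DOT or from adaptive sampling itself.

### 1.2 Contributions

- We prove upper and lower bounds on the PoE at every budget, both at the rate $R^{\mathrm{go}}_\infty$ and both with overhead $O(K\log T/\epsilon)$ (Theorem 1).
- We construct Gaussian problems with $\rho_T\ge c\sqrt{KT}/\log^{5/2}T$ (Theorem 3). The worst-case size of the remainder is therefore $\sqrt{KT}$ up to logarithmic factors.
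- We give a fixed class with $\rho_T\ge cT^{1/3}$ for all large $T$ (Theorem 4). On this class, no algorithm attains the minimax rate with a polynomial prefactor.
- For every pair of Bernoulli instances we prove $\rho_T=-(a^*+o(1))T^{1/3}$ with an explicit $a^*\ge0$ (Theorem 5). When $a^*>0$, every algorithm with boundedly many batches is suboptimal by a superpolynomial factor.

### 1.3 Related work

Audibert et al. (2010) and Carpentier and Locatelli (2016) found the order of the minimax rate for standard complexity measures. Degenne (2023) and Goldberger (2026) showed that instance-wise optimality is unattainable. Komiyama, Jang and Honda (2025) proved that the one-batch oracle rate is within a factor two of $R^{\mathrm{go}}_\infty$. For finite classes, Vijayan (2025) expressed $R^{\mathrm{go}}_\infty$ through a Hamilton–Jacobi equation and designed algorithms by approachability. For two instances, Hayashi (2009) showed that adaptivity does not improve the exponent. All of these results concern the first-order term.

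A correction of order $\sqrt T$ is what one would guess from vanishing-viscosity estimates (Crandall and Lions, 1984), which are sharp for general Hamiltonians (Qian et al., 2024). Those results do not settle the matter for the special Hamiltonians generated by $K$ arms.

We borrow the following tools.

- Our algorithm combines exponential weights (Cesa-Bianchi and Lugosi, 2006) with control by a guide (Krasovskii and Subbotin, 1988).
- Theorem 3 uses a short linear description of a polygon with exponentially many sides. The idea is due to Ben-Tal and Nemirovski (2001), and we use its sawtooth form (Yarotsky, 2017; Beach et al., 2022).
- The cosine profiles and the scale $T^{1/3}$ in Theorem 5 come from the theory of confined random walks (Mogulskii, 1974; Fang and Zeitouni, 2010).

## 2 Minimax optimal algorithm at a finite budget

Rewards are either Bernoulli with means in a compact interval $\Theta\subset(0,1)$, or unit-variance Gaussian with means in a compact interval $\Theta$. We identify a distribution with its mean and write $D$ for the KL divergence.

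Every instance in $\mathcal C\subset\Theta^K$ has a unique best arm, and at least two different best arms occur. The measure $H:\mathcal C\to(0,\infty)$ is arbitrary. Algorithms may be randomized and may know $T$, $\mathcal C$ and $H$.

A *$B$-batch oracle* receives $\mathbf Q_1,\dots,\mathbf Q_B\in\Theta^K$ one at a time. After seeing $\mathbf Q_b$ it returns a probability vector $\mathbf r_b$ on the arms, and at the end it returns an arm $J$. Following KTH, let

$$R^{\mathrm{go}}_B=\sup_{\text{oracles}}\ \inf_{\mathbf Q_1,\dots,\mathbf Q_B}\ \inf_{\mathbf P\in\mathcal C:\,i^*(\mathbf P)\ne J}\ \frac{H(\mathbf P)}B\sum_{b,i}r_{b,i}D(Q_{b,i}\|P_i),\qquad R^{\mathrm{go}}_\infty=\inf_BR^{\mathrm{go}}_B.\tag{2}$$

Allowing means outside $\Theta$ does not change (2), because projection onto $\Theta$ reduces every divergence. KTH show that the infimum over $B$ is also the limit. We assume $R^{\mathrm{go}}_\infty>0$. Proofs are deferred to Appendix B.

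### 2.1 PoE at a finite budget

Let $\Lambda_T=\min\{\log|\mathcal C|,\ K\log T\}$.

**Theorem 1** (Finite-budget bounds). There is a constant $C$, depending only on the reward family and $\Theta$, such that the following hold for all $T\ge2$ and $\epsilon\in(0,1]$.

(a) Algorithm 1 satisfies, for every $\mathbf P\in\mathcal C$,
$$\mathrm{PoE}(\mathbf P)\le\exp\bigl(-(1-\epsilon)Tg(\mathbf P)+C\Lambda_T/\epsilon\bigr).$$

(b) Every algorithm satisfies, for some $\mathbf P\in\mathcal C$,
$$\mathrm{PoE}(\mathbf P)\ge\exp\bigl(-(1+\epsilon)Tg(\mathbf P)-C\Lambda_T/\epsilon\bigr).$$

The function $g$ is bounded in terms of $\Theta$ (Lemma 6), so optimizing over $\epsilon$ gives the following.

**Corollary 2.** $|\rho_T|\le C\bigl(\sqrt{T\Lambda_T}+\Lambda_T\bigr)$.

### 2.2 Matching algorithm

DOT feeds the oracle with stored empirical means. Algorithm 1 instead feeds it a virtual mean computed from the past, and then draws the arm that best compensates for the difference.

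The algorithm uses the finite set $\mathcal N\subset\mathcal C$ of Lemma 6 and a constant $C_0\ge1$ fixed in the proof. We write $\lambda(\mu)$ for the natural parameter of the mean $\mu$, and $p(x)/q(x)$ for a likelihood ratio.

> **Algorithm 1: Tilted optimal tracking**
>
> **Input:** $\epsilon$, and a $T$-batch oracle whose objective in (2) is at least $(1-1/T)R^{\mathrm{go}}_\infty$.
>
> Set $\eta=\epsilon/C_0$ and $G_0\equiv0$. For $t=1,\dots,T$:
>
> 1. Let $w_t$ be the distribution on $\mathcal N$ proportional to $e^{\eta G_{t-1}(\mathbf P)}$.
> 2. Define $\mathbf Q_t$ by $\lambda(Q_{t,i})=\mathbb E_{w_t}\lambda(P_i)$.
> 3. Give $\mathbf Q_t$, rounded to a $1/T$-grid, to the oracle and receive $\mathbf r_t$.
> 4. Draw $I_t\in\arg\max_i\mathbb E_{w_t}D(Q_{t,i}\|P_i)$.
> 5. Set $G_t(\mathbf P)=G_{t-1}(\mathbf P)+\log\frac{P_{I_t}(X_t)}{Q_{t,I_t}(X_t)}+(1-\epsilon)\sum_ir_{t,i}D(Q_{t,i}\|P_i)$.
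>
> **Return** the oracle's recommendation.

**Remark 1** (Computation). Like DOT, Algorithm 1 needs a solution of (2). Our claims about it are statistical only.

### 2.3 Optimality

**Theorem 3** (The order $\sqrt{KT}$ is unavoidable). There is an absolute constant $c>0$ such that the following holds for all sufficiently large $T$ and all $K$ with $\log^6T\le K\le T/\log^6T$. There is a finite class of Gaussian instances in $[-6,6]^K$ for which, with $H\equiv1$,
$$\rho_T\ge c\,\frac{\sqrt{KT}}{\log^{5/2}T}.$$

**Remark 2** (Optimality of the overhead). Let $\epsilon$ be a small multiple of $\sqrt{K/T}\,\log^{-5/2}T$. On this class, a guarantee of the form $\exp(-(1-\epsilon)Tg+f)$ requires $f\ge c'K/(\epsilon\log^5T)$. The term $K/\epsilon$ in Theorem 1(a) is thus optimal up to logarithms.

**Remark 3** (Derivation of Theorem 3). We build a problem in which the forecaster must keep several random walks near zero. Cancelling a drift $q$ costs the forecaster almost exactly what nature pays in likelihood to produce that drift. This holds for $2^m$ values of $q$ at once, although only $O(m)$ arms are used.

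Nature can then move $q$ in step with the noise. The resulting correlation is invisible in (2), and it yields about $2^{-m}$ per round for $4^m$ rounds. Running $d\approx K/m$ copies with $4^m\approx T/d$ gives $\sqrt{dT}$, up to powers of $m$.

## 3 Remainder of a fixed problem

The class in Theorem 3 depends on $T$. We now fix the class, take $H\equiv1$, and let $T\to\infty$.

### 3.1 Falling short of the rate

**Theorem 4** (No polynomial prefactor). There are a compact class of Gaussian instances with $K=35$ and a constant $c>0$ such that $\rho_T\ge cT^{1/3}$ for all sufficiently large $T$.

### 3.2 Exact second-order term for two instances

Let $\mathcal C=\{\mathbf P,\mathbf P'\}$ consist of two Bernoulli instances, and put
$$\psi_i(s)=\log\sum_{x\in\{0,1\}}P_i(x)^sP_i'(x)^{1-s},\qquad c_i=-\min_{s\in[0,1]}\psi_i(s),\qquad R=\max_ic_i.$$

For an arm with $c_i=R$, let $s(i)\in(0,1)$ be the minimizer and let $v(i)=\psi_i''(s(i))$. List the distinct values of $s(i)$ as $s_1<\dots<s_m$. Let $v_k$ be the largest $v(i)$ among these arms with $s(i)=s_k$.

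Consider the system consisting of $a_1=a_m=0$ and, for $1<k<m$,
$$w_k:=\frac{a_k-a_{k-1}}{s_k-s_{k-1}}-\frac{a_{k+1}-a_k}{s_{k+1}-s_k}>0,\qquad a_kw_k^2=\frac{3\pi^2}2v_k.\tag{3}$$

**Theorem 5** (Two instances). System (3) has a unique solution. With $a^*=\max_ka_k$, the minimax error equals
$$\exp\bigl(-TR-a^*T^{1/3}+o(T^{1/3})\bigr).$$
Thus $R^{\mathrm{go}}_\infty=R$ and $\rho_T/T^{1/3}\to-a^*$. Moreover, $a^*>0$ if and only if $m\ge3$.

**Remark 4** (Example). The case $m\ge3$ requires ties among the $c_i$. Take $\mathbf P=(0.9,0.5,p)$ and $\mathbf P'=(0.5,0.9,1-p)$, with $p\in(0.5,0.9)$ chosen so that $c_3=c_1$. Then $s(3)=1/2$ and $s(2)=1-s(1)$. Also $s(1)\ne1/2$, because $\psi_1'(1/2)$ is a positive multiple of $3\log1.8-\log5\neq0$. Hence
$$a^*=\Bigl(\tfrac{3\pi^2}8\bigl(s(1)-\tfrac12\bigr)^2\log^2\tfrac p{1-p}\Bigr)^{1/3}>0.$$

**Remark 5** (Batches). An algorithm with $B$ batches has worst-case error at least $\exp(-TR-O(BK\log T))$. To see this, let each arm follow the tilted distribution under which its log-likelihood ratio has mean zero. With probability at least $(T+1)^{-BK}$, every count of ones in every batch is a mode of its binomial law. On that event, the likelihood ratios of both $\mathbf P$ and $\mathbf P'$ against the tilted law are at least $e^{-TR-O(BK)}$. When $a^*>0$, attaining Theorem 5 therefore takes $\Omega(T^{1/3}/\log T)$ batches.

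## 4 Conclusion

The minimax rate predicts the logarithm of the optimal error to within $\sqrt{KT}$, up to logarithmic factors, and no better bound holds in general. For fixed problems, the correction can reach order $T^{1/3}$ with either sign. Two questions remain open.

- For a fixed class, our results place the largest possible growth of $|\rho_T|$ between $T^{1/3}$ and $\sqrt{T\log T}$. We do not know the exact order.
- Theorem 3 concerns positive remainders. We do not know whether $\rho_T$ can be as small as $-\sqrt{KT}$, up to logarithms.

## A Notation table

| Symbol | Meaning |
|---|---|
| $g(\mathbf P)$ | target exponent $R^{\mathrm{go}}_\infty/H(\mathbf P)$ |
| $\rho_T$ | remainder, defined in (1) |
| $\Lambda_T$ | $\min\{\log\lvert\mathcal C\rvert,K\log T\}$ |
| $\mathbb Q$ | auxiliary law, under which the mean of $X_t$ depends on the past and on $I_t$ |
| $\xi_t$ | $X_t$ minus its conditional mean under $\mathbb Q$ |

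Other symbols are local to each proof.

## B Proofs

### B.1 Proof of Theorem 1

In this subsection $C$ depends only on the reward family and $\Theta$, and may change from line to line. For $p,q\in\Theta$,
$$\log\frac{p(x)}{q(x)}=(\lambda(p)-\lambda(q))(x-q)-D(q\|p),\qquad(\lambda(p)-\lambda(q))^2\le CD(q\|p).\tag{4}$$
Both $\lambda$ and $D$ are bounded and Lipschitz on $\Theta$.

**Lemma 6.**

(a) $g\le C$.

(b) $\inf_LR^{\mathrm{go}}_{TL}=R^{\mathrm{go}}_\infty$.

(c) There is $\mathcal N\subset\mathcal C$ with $\log|\mathcal N|\le2\Lambda_T$ such that every $\mathbf P\in\mathcal C$ has a representative $\mathbf P^\circ\in\mathcal N$ with the same best arm, $\|\mathbf P-\mathbf P^\circ\|_\infty\le C/T$, and $g(\mathbf P^\circ)\ge g(\mathbf P)-1/T$.

*Proof.* (a) A one-batch oracle with positive objective must answer $i^*(\mathbf P')$ on input $\mathbf P'\in\mathcal C$. Choosing $\mathbf P'$ with $i^*(\mathbf P')\ne i^*(\mathbf P)$ gives $R^{\mathrm{go}}_1\le H(\mathbf P)\max D$.

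(b) A $BL$-batch oracle gives a $B$-batch oracle with at least the same objective: repeat each input $L$ times and average the allocations. Hence $R^{\mathrm{go}}_{TL}\le R^{\mathrm{go}}_L$.

(c) Partition $\Theta^K$ into $T^K$ equal cubes, and subdivide by best arm. From each part that meets $\mathcal C$, take an instance at which $g$ is within $1/T$ of its supremum on that part. ∎

*Proof of Theorem 1(a).* Let $\mathbb Q$ be the law under which $X_t$ has mean $Q_{t,I_t}$, and put
$$\Phi_t=\eta^{-1}\log\sum_{\mathbf P\in\mathcal N}e^{\eta G_t(\mathbf P)}.$$
Fix $t$. Write $\Delta=G_t-G_{t-1}$ and $\kappa=\max_i\mathbb E_{w_t}D(Q_{t,i}\|P_i)$.

By (4) and steps 2 and 4, the average $\mathbb E_{w_t}\Delta$ does not depend on $X_t$ and is at most $-\epsilon\kappa$. The centered variable $V=\Delta-\mathbb E_{w_t}\Delta$ satisfies
$$|V|\le C(1+|\xi_t|),\qquad\mathbb E_{w_t}V^2\le\mathbb E_{w_t}\Delta^2\le C(1+\xi_t^2)\kappa.$$
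Let $\zeta=\eta^{-1}\log\mathbb E_{w_t}e^{\eta V}$. Since $\eta\le1$,
$$0\le\zeta\le\min\bigl\{\max V,\ \eta\,\mathbb E_{w_t}[V^2e^{|V|}]\bigr\}.$$
Using $e^\zeta\le1+\zeta e^\zeta$ and integrating over $\xi_t$, we see that the conditional mean of $e^\zeta$ is at most $1+C_0\eta\kappa$ for a constant $C_0\ge1$. This fixes $C_0$. Therefore
$$\mathbb E_{\mathbb Q}\bigl[e^{\Phi_t-\Phi_{t-1}}\mid\text{past}\bigr]\le e^{-\epsilon\kappa}(1+\epsilon\kappa)\le1.\tag{5}$$

Step 5 defines $G_T(\mathbf P)$ for every $\mathbf P\in\mathcal C$. Comparison with $\mathbf P^\circ$ gives
$$G_T(\mathbf P)\le\Phi_T+\frac CT\sum_t(1+|\xi_t|).$$
Because $\Phi_t-\Phi_{t-1}\le C(1+|\xi_t|)$, inserting the factor $e^{C(1+|\xi_t|)/T}$ in (5) raises its bound to at most $1+C/T$. Hence $\mathbb E_{\mathbb Q}e^{G_T(\mathbf P)}\le C|\mathcal N|^{1/\eta}$.

If $J\ne i^*(\mathbf P)$, the oracle's guarantee gives $\sum_{t,i}r_{t,i}D(Q_{t,i}\|P_i)\ge Tg(\mathbf P)-C$, after accounting for the rounding. Changing measure,
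$$\mathrm{PoE}(\mathbf P)\le e^{-(1-\epsilon)Tg(\mathbf P)+C}\,\mathbb E_{\mathbb Q}e^{G_T(\mathbf P)},$$
which proves (a). ∎

*Proof of Theorem 1(b).* Choose $L$ with $R^{\mathrm{go}}_{TL}<(1+1/T)R^{\mathrm{go}}_\infty$. The game in (2) has finite length and perfect information. By backward induction, nature has a strategy that holds the objective below $(1+1/T)R^{\mathrm{go}}_\infty$ against every sequence of allocations and every recommendation.

When the algorithm draws $I_t$, play the unit allocation on $I_t$ against this strategy for $L$ steps. Let $Q_t$ be the average of the $I_t$-th coordinates of nature's $L$ moves. It is a function of $I_1,\dots,I_t$. Let $\mathbb Q$ give $X_t$ the mean $Q_t$, and set
$$S(\mathbf P)=\sum_tD(Q_t\|P_{I_t}),\qquad M(\mathbf P)=\sum_t(\lambda(P_{I_t})-\lambda(Q_t))\xi_t.$$
By (4), the log-likelihood ratio of $\mathbf P$ against $\mathbb Q$ is $M-S$.

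By convexity of $D$ and Lemma 6, every history has some $\hat{\mathbf P}\in\mathcal N$ with $i^*(\hat{\mathbf P})\ne J$ and $S(\hat{\mathbf P})\le Tg(\hat{\mathbf P})+C$. Thus
$$\sum_{\mathbf P\in\mathcal N}e^{(1+\epsilon)Tg(\mathbf P)}\mathrm{PoE}(\mathbf P)\ge e^{-C}\,\mathbb E_{\mathbb Q}\exp\Bigl(\min_{\mathcal N}(M+\epsilon S)\Bigr).$$

The $\xi_t$ are conditionally 1-sub-Gaussian. So (4) gives $\mathbb E_{\mathbb Q}e^{-\eta(M+\epsilon S)}\le1$ for each $\mathbf P$, with $\eta=\epsilon/C$. It follows that
$$\mathbb E_{\mathbb Q}\min_{\mathcal N}(M+\epsilon S)\ge-\eta^{-1}\log|\mathcal N|.$$
Jensen's inequality and division by $|\mathcal N|$ complete the proof. ∎

### B.2 Additional lemmas

In Sections B.2–B.4 the arms are Gaussian and $H\equiv1$. An instance is indexed by a sign $\theta\in\{\pm1\}$ and a label.

Two *top arms* have means $5+\theta/4$ and $5$. All other means lie in $[-2,4.5]$, so identifying the best arm amounts to identifying $\theta$. Call a finitely supported prior $\pi$ *balanced* if $\mathbb E_\pi\theta=0$.

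**Lemma 7.** If $\max_i\mathrm{Var}_\pi(P_i)\ge2R$ for every balanced $\pi$, then $R^{\mathrm{go}}_\infty\ge R$.

*Proof.* For any $\mathbf Q$ we have $\mathbb E_\pi D(Q_i\|P_i)\ge\frac12\mathrm{Var}_\pi(P_i)$. By the minimax theorem, some allocation $\mathbf r(\mathbf Q)$ satisfies
$$\sum_ir_i\bigl(D(Q_i\|P_i)+D(Q_i\|P_i')\bigr)\ge2R$$
for all $\mathbf P,\mathbf P'$ of opposite signs. Use it in every batch. At the end, all instances with average divergence below $R$ have the same sign, and the oracle recommends accordingly. ∎

**Lemma 8.** Let $\pi$ be balanced, let $F$ be an event, and let $t=\pi(F)$.

(a) If $t\ge2/3$, then $\mathrm{Var}_\pi((2+\theta)\mathbf 1_F)\ge1$.

(b) If $t\le2/3$ and $t(1-t)\le\frac{15}{256}+x$ with $x\ge0$, then $t\le\frac1{16}+4x$.

*Proof.* (a) Let $u=1-t$ and $\delta=\mathbb E_\pi[\theta\mathbf 1_F]$. Balance gives $|\delta|\le u$. The variance is
$$5t-4t^2+4\delta u-\delta^2\ge1+3u-9u^2\ge1.$$

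(b) We have $t(1-t)-\frac{15}{256}=(t-\frac1{16})(\frac{15}{16}-t)$, and the second factor exceeds $1/4$. ∎

**Scores.** Nature will define $\mathbb Q$ by choosing the mean $Q_t$ of each draw. The *score* of an instance is the sum over draws of
$$\tfrac12+\tfrac12(X_t-Q_t)^2-\tfrac12(X_t-P_{I_t})^2.$$
After $t$ draws it equals $t/2$ plus the log-likelihood ratio against $\mathbb Q$.

Labels will contain a coordinate $\sigma\in\mathbb Z_{16}$. We use three facts about the increment of the score.

- **(S1)** For a top arm with $Q_t=5$, it is at least $\frac{15}{32}-\frac14|\xi_t|$. This bound has mean at least $1/4$.
- **(S2)** Suppose that an arm has mean in $[1,3]$ when $\sigma=a$ and mean $0$ otherwise. With $Q_t=0$, the increment is at least $\frac12-\mathbf 1\{\sigma=a\}(3|\xi_t|+\frac92)$. The average of this bound over $\sigma$ has mean at least $1/16$.
- **(S3)** If $Q_t$ is the average over $\sigma$ of the arm's mean, then the average of the increment over $\sigma$ is $\frac12(1-\mathrm{Var}_\sigma(P_{I_t}))$.

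The *reduced score* uses the lower bounds in (S1) and (S2) in place of the increments.

Finally, put $b=16/\sqrt{15}$, so that $b\,\mathbf 1\{\sigma=a\}$ has variance one under uniform $\sigma$.

### B.3 Proof of Theorem 4

We prove Theorem 4 first because it shows the mechanism in a simpler form.

Let $A=65^2$. A label is $(\sigma,z)\in\mathbb Z_{16}\times[0,1/A]$. Besides the top arms, there are the following 33 arms.

| Arm | Mean |
|---|---|
| duel arm $a\in\mathbb Z_{16}$ | $(2+\theta)\mathbf 1\{\sigma=a\}$ |
| control arm $a\in\mathbb Z_{16}$ | $b\sqrt{1-z}\,\mathbf 1\{\sigma=a\}$ |
| parity arm | $(-1)^\sigma\sqrt{1+Az^2}$ |

**The rate is at least $1/2$.** Suppose that all variances are below one under a balanced $\pi$. Let $t_a=\pi(\sigma=a)$ and $\bar z=\mathbb E_\pi z$.

Lemma 8(a) gives $t_a<2/3$. Control arm $a$ has variance at least $b^2(t_a-\bar z-t_a^2)$, so Lemma 8(b) gives $t_a\le\frac1{16}+4\bar z$. Hence $|\mathbb E_\pi(-1)^\sigma|\le64\bar z$.

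The prior mean of the parity arm is then at most $64\bar z+\frac A2\mathbb E_\pi z^2\le65\bar z$ in absolute value. Its variance is at least $1+A\,\mathbb E_\pi z^2-65^2\bar z^2\ge1$, a contradiction. Lemma 7 gives $R^{\mathrm{go}}_\infty\ge1/2$.

**Lower bound on the error.** Put $w=T^{1/3}$ and fix $z=c_0/w$, where $c_0$ is a small absolute constant. Let $\kappa=Az^2$.

Nature plays (S1) on the top arms, (S2) on the duel arms, and (S3) on the others. Let $u_t(\sigma)$ be the reduced score, which does not depend on $\theta$. Set
$$\bar u_t=\tfrac1{16}\sum_\sigma u_t(\sigma),\qquad y_t=\tfrac1{16}\sum_\sigma(-1)^\sigma u_t(\sigma).$$
Then $\max_\sigma u_t(\sigma)\ge\bar u_t+|y_t|$, and $|y_t-y_{t-1}|\le C(1+|\xi_t|)$ for an absolute constant $C$.

Let $\nu$ be the first time that $|y_t|>w$, or $T$ if there is no such time. Until $\nu$, every draw increases $\bar u+\kappa y^2$ by at least $\kappa/2$ in conditional mean:

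- A parity draw changes $\bar u$ by $-\kappa/2$ and $y$ by $\sqrt{1+\kappa}\,\xi_t$.
- Any other draw increases $\bar u$ by at least $z/2$ in mean. It decreases $\kappa y^2$ by at most $4C\kappa w$ in mean, which is at most $z/4$ for small $c_0$.

Since $\mathbb E y_\nu^2\le2w^2+O(\log T)$, we obtain $\mathbb E\bar u_\nu\ge\frac\kappa2\mathbb E\nu-O(1)$. On $\{\nu<T\}$ we have $|y_\nu|\ge w\ge\kappa T/2$. Therefore
$$\mathbb E_{\mathbb Q}\max_\sigma u_\nu(\sigma)\ge\kappa T/2-O(1).$$

At time $\nu$, consider the two instances with the maximizing $\sigma$. For this pair, a draw of any arm can be simulated from one $N(\theta,1)$ observation. Their conditional error probabilities thus sum to at least
$$2\,\mathbb P\bigl(N(0,1)>\sqrt{T-\nu}\bigr)\ge c\,T^{-1/2}e^{-(T-\nu)/2}.$$
Changing measure up to time $\nu$ and applying Jensen's inequality,
$$\sum_{\theta,\sigma}e^{T/2}\,\mathrm{PoE}(\theta,\sigma,z)\ge c\,T^{-1/2}\exp(\kappa T/2-O(1)).$$
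Since $\kappa T=Ac_0^2T^{1/3}$, the theorem follows. ∎

### B.4 Proof of Theorem 3

For $m\ge1$, let $\mathcal L$ consist of the following $2m$ affine forms on $\mathbb R^{m+1}$:
$$\tfrac12p_{k-1}-p_k,\qquad\tfrac12(4^{1-k}-p_{k-1})-p_k,\qquad k=1,\dots,m.$$
Let $\tau=2^m$ and $h(x)=\min\{2x,2-2x\}$. For $q\in[0,1]$, define $\phi(q)\in[0,1]^{m+1}$ by $\phi_k(q)=4^{-k}h^{\circ k}(q)$, $k=0,\dots,m$.

**Lemma 9** (Sawtooth description of a parabola).

(a) If $p_0\in[0,1]$ and $l(p)\ge0$ for all $l\in\mathcal L$, then $\sum_{k\ge1}p_k\le p_0-p_0^2$.

(b) For $q\in\tau^{-1}\mathbb Z\cap[0,1]$, the point $\phi(q)$ satisfies these constraints and gives equality in (a).

(c) For $k\ge1$, the sum of $|\phi_k(q+1/\tau)+\phi_k(q-1/\tau)-2\phi_k(q)|$ over interior grid points $q$ is at most $2/\tau$.

*Proof.* The function $f(x)=x-x^2$ satisfies $f=\frac14(h+f\circ h)$. With $x_k=4^kp_k$, the constraints read $x_k\le h(x_{k-1})$.

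For (a), we show by induction on $m$ that $\sum_{k\ge1}4^{-k}x_k\le f(x_0)_+$ for every real $x_0$. The induction hypothesis bounds the sum by $\frac14(x_1+f(x_1)_+)$. This expression increases on $(-\infty,1]$, so we may replace $x_1$ by $h(x_0)$. The result equals $f(x_0)$ if $x_0\in[0,1]$ and is negative otherwise.

For (b), iterate the identity and note that $h^{\circ m}(q)\in\{0,1\}$.

For (c), the function $\phi_k$ has $2^k-1$ kinks, all on the grid, and each changes the slope by $2^{1-k}$. ∎

**Step 1: The class.** Let $d=\lfloor(K-2)/(200\log_2T)\rfloor$, and let $m$ be the least integer with $4^m\ge24T/d$. Thus
$$24T\le d\tau^2<96T.\tag{6}$$
For large $T$, the integer $m$ is large and at most $\log_2T$. With a large absolute constant $A\ge1$ chosen in Step 2, set
$$L=400m,\qquad\beta=(2Lm)^{-1/2},\qquad\gamma=\frac\beta{10Am\tau}.$$
By (6),
$$\gamma T\ge c\sqrt{dT}/m^2\ge c'\sqrt{KT}/\log^{5/2}T.\tag{7}$$

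There are $d$ *modules*. Each has its own label $(\sigma,e)$, with $\sigma\in\mathbb Z_{16}$ and $e\in\{0,1\}\times\{-L,L\}^m$. The full label consists of the $d$ module labels and a set $Z\subset[d]$ with $|Z|\le d/24$. Put $\alpha_j=1-2\gamma\mathbf 1\{j\in Z\}$.

Let $\mathcal E$ consist of the following $6m+3$ sets of vectors $e$:

- the empty set;
- the level sets of $(e_{k-1},e_k)$, for each $k\ge1$;
- the level sets of $(e_0,\sum_{k\ge1}e_k)$.

Module $j$ has the following arms.

| Arm | Mean |
|---|---|
| main arm | $\beta e_0+(-1)^\sigma\sqrt{1+2Am\gamma-\beta^2\sum_{k\ge1}e_k}$ |
| constraint arm $l\in\mathcal L$ | $(-1)^\sigma\sqrt{1-2\gamma-\beta^2l(e)}$ |
| control arm $(a,E)\in\mathbb Z_{16}\times\mathcal E$ | $b\sqrt{1-2\gamma}\,\mathbf 1\{\sigma=a+\mathbf 1_E(e)\}$ |
| duel arm $a\in\mathbb Z_{16}$ | $(2+\theta\alpha_j)\mathbf 1\{\sigma=a\}$ |

All radicands lie in $[1/2,2]$. A module has $98m+65\le200m$ arms. Add the two top arms, and pad with arms of mean zero to reach $K$. The number $M$ of full labels satisfies $\log M\le d(m+6)\le K$.

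**Step 2: The rate is at least $\frac12-\frac\gamma4$.** Let $\pi$ be balanced, and choose a module $j$ with $\pi(j\in Z)\le1/24$. Replacing $\alpha_j$ by $1$ raises the variance of a duel arm by at most $2\cdot3\cdot2\gamma/24=\gamma/2$. By Lemma 7, it suffices to show that after this replacement some arm of the module has variance at least one. Suppose not.

Write $F_{a,E}=\{\sigma=a+\mathbf 1_E(e)\}$. Lemma 8(a) gives $\pi(F_{a,\emptyset})<2/3$. The control arms and Lemma 8(b), with $x=\gamma/4$, then give $\pi(F_{a,\emptyset})\le\frac1{16}+\gamma$.

Since $F_{a,E}\subset F_{a,\emptyset}\cup F_{a+1,\emptyset}$, every $F_{a,E}$ has mass below $2/3$, so the same bound applies to it. For fixed $E$ these 16 events form a partition. All their masses therefore lie in $[\frac1{16}-15\gamma,\frac1{16}+\gamma]$. Now
$$\pi(F_{a,E})-\pi(F_{a,\emptyset})=\pi(\sigma=a+1,\,e\in E)-\pi(\sigma=a,\,e\in E).$$
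Summing over even $a$ gives
$$\bigl|\mathbb E_\pi[(-1)^\sigma\mathbf 1_E(e)]\bigr|\le128\gamma\qquad(E\in\mathcal E).\tag{8}$$

Let $\bar e=\mathbb E_\pi e$. By (8), constraint arm $l$ has prior mean $O(\gamma)$. Its variance is below one, so $\beta^2l(\bar e)\ge-3\gamma$. Subtracting $6\gamma/\beta^2$ from each of $\bar e_1,\dots,\bar e_m$ makes all forms in $\mathcal L$ nonnegative. Lemma 9(a) gives
$$\beta^2\Bigl(\sum_{k\ge1}\bar e_k-\bar e_0+\bar e_0^2\Bigr)\le6m\gamma.$$
Using $e_0^2=e_0$ and (8), the variance of the main arm is
$$1+2Am\gamma-\beta^2\Bigl(\sum_{k\ge1}\bar e_k-\bar e_0+\bar e_0^2\Bigr)+O(m\gamma).$$
The implied constant does not depend on $A$. For large $A$ this variance is at least one, a contradiction.

**Step 3: Nature's strategy in an open module.** Nature plays (S1) on the top arms and mean zero on the padding arms.

Each module starts *open*, with its own state $q=1/2$. While it is open, nature plays (S2) on its duel arms and (S3) on its constraint and control arms. On its main arm nature plays $Q_t=\beta q$, and then moves the state to $q'=q+\mathrm{sgn}(\xi_t)/\tau$.

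Let $u(\sigma,e)$ be the reduced score accumulated from these draws. It depends on neither $\theta$ nor $Z$. Let $U(e)$ be its average over $\sigma$. The increments of $U(e)$ are as follows.

| Draw | Increment of $U(e)$ |
|---|---|
| main | $\beta(e_0-q)X_t+\frac{\beta^2}2\bigl(\sum_{k\ge1}e_k-e_0+q^2\bigr)-Am\gamma$ |
| constraint $l$ | $\gamma+\frac{\beta^2}2l(e)$ |
| control | $\gamma$ |
| duel | independent of $e$, with mean at least $1/16$ |

Thus $U$ is an affine function $U(e)=U(0)+y\cdot e$, which we extend to $\mathbb R^{m+1}$.

Put $w=\gamma\tau^2/(L-1)$. The module *closes early* as soon as $q\in\{0,1\}$ or $|y_k|>w$ for some $k\ge1$. Otherwise it closes after round $T$. On closing, nature selects a label $(\hat\sigma,\hat e)$ that maximizes $u$.

We track $\Gamma=U(\phi(q))$. By Lemma 9(b), every draw other than a main draw increases $\Gamma$ by at least $\gamma$ in conditional mean. By the same lemma, a main draw changes $\Gamma$ by exactly
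$$\Bigl(\frac\beta\tau|\xi_t|-\frac{\beta^2}{2\tau^2}-Am\gamma\Bigr)+y\cdot(\phi(q')-\phi(q)),\tag{9}$$
where $y$ is taken before the draw.

The first term of (9) has mean at least $\beta/(2\tau)\ge5\gamma$. Since $\phi_0$ is linear, the second has conditional mean at least
$$-\frac w2\sum_{k\ge1}\bigl|\phi_k(q+1/\tau)+\phi_k(q-1/\tau)-2\phi_k(q)\bigr|.$$
Along the main draws, $\tau q$ is a simple random walk stopped at or before $\{0,\tau\}$. It visits each interior point at most $\tau/2$ times in expectation. By Lemma 9(c), the second terms of (9) contribute at least $-mw/2$ in total expectation.

Let $n$ be the number of draws from the module while it is open, and let $n^{\mathrm{main}}$ be the number of main draws among them. At closing,
$$\mathbb E\Gamma\ge\gamma\,\mathbb En+4\gamma\,\mathbb En^{\mathrm{main}}-mw/2.$$
The point $\phi(q)$ lies in the convex hull of the vectors $e$, so $u(\hat\sigma,\hat e)\ge\max_eU(e)\ge\Gamma$. Each cause of early closing gives an additional gain.

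- If $|y_k|>w$, then $\max_eU(e)\ge\Gamma+(L-1)w=\Gamma+\gamma\tau^2$.
- Since $\mathbb E(q-\frac12)^2=\mathbb En^{\mathrm{main}}/\tau^2$ at closing, we have $4\gamma\,\mathbb En^{\mathrm{main}}\ge\gamma\tau^2\,\mathbb Q(q\in\{0,1\})$.

Consequently,
$$\mathbb E\,u(\hat\sigma,\hat e)\ge\gamma\,\mathbb En+\gamma\tau^2\,\mathbb Q(\text{closes early})-mw/2.\tag{10}$$

**Step 4: Closed modules.** In a closed module $j$, nature plays mean $2$ on duel arm $\hat\sigma$. On every other arm it plays the mean prescribed by $(\hat\sigma,\hat e)$.

For the selected label, a draw of that duel arm scores $\frac12(1-\alpha_j^2)+\theta\alpha_j\xi_t$, and any other draw scores $1/2$. Let $n_j'$ be the number of draws after closing, and let $Y_j$ be the sum of $\xi_t$ over those that use duel arm $\hat\sigma$.

At the end, nature selects $Z=\{j:n_j'>\tau^2\}$. This is admissible by (6). The draws after closing then score at least
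$$\gamma n_j'\mathbf 1\{j\in Z\}+\theta\alpha_jY_j.$$
We also have
$$\tau^2\mathbf 1\{j\text{ closes early}\}+n_j'\mathbf 1\{j\in Z\}\ge n_j'.$$
Finally, the $Y_j$ are orthogonal martingales with $\sum_j\mathbb EY_j^2\le T$. Hence
$$\mathbb E\Bigl|\sum_j\alpha_jY_j\Bigr|\le\mathbb E\Bigl|\sum_jY_j\Bigr|+2\gamma\sum_j\mathbb E|Y_j|\le\sqrt T+2\gamma\sqrt{dT}.$$

**Step 5: Conclusion.** Let $\hat u$ be the smaller of the total scores of the two instances carrying the selected full label. Combining (10), Step 4 and (S1),
$$\mathbb E_{\mathbb Q}\hat u\ge\gamma T-dmw/2-\sqrt T-2\gamma\sqrt{dT}.$$
By (6) and $L=400m$, we have $dmw/2\le\gamma T/8$.

The recommendation is wrong for at least one of the two signs. Changing measure and applying Jensen's inequality,
$$2M\,e^{T/2}\max_{\mathbf P\in\mathcal C}\mathrm{PoE}(\mathbf P)\ge\mathbb E_{\mathbb Q}e^{\hat u}\ge e^{\mathbb E_{\mathbb Q}\hat u}.$$

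By (7) and the range of $K$, each of $\sqrt T$, $\gamma\sqrt{dT}$ and $\log M$ is $o(\gamma T)$. Together with Step 2, this gives
$$\rho_T\ge\bigl(1-\tfrac18-\tfrac14-o(1)\bigr)\gamma T.$$
The theorem follows from (7). ∎

### B.5 Proof of Theorem 5

**The system.** On $\{a\ge0:a_1=a_m=0\}$, the function
$$\frac12\sum_{k<m}\frac{(a_{k+1}-a_k)^2}{s_{k+1}-s_k}-2\sum_{1<k<m}\sqrt{\tfrac32\pi^2v_ka_k}$$
is strictly convex and coercive. Its derivative in a free coordinate $a_k$ is $-\infty$ at zero. Its unique minimizer therefore has $a_k>0$ for $1<k<m$, and the stationarity equations are exactly (3).

**The recursion.** Let $\ell_i=\log(P_i(X)/P_i'(X))$. Let $\mathbb E_{i,s}$ denote expectation under the law proportional to $P_i^sP_i'^{\,1-s}$. If $c_i=R$, then $\ell_i$ has mean zero and variance $v(i)$ under $\mathbb E_{i,s(i)}$.

Define
$$U_t(x)=e^{tR}\inf\bigl[e^x\,\mathrm{PoE}(\mathbf P)+\mathrm{PoE}(\mathbf P')\bigr],$$
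where the infimum is over algorithms with budget $t$. Conditioning on the first draw gives
$$U_0(x)=\min\{e^x,1\},\qquad U_{t+1}=\min_i\mathcal T_iU_t,$$
where, for any $s$,
$$\mathcal T_if(x)=e^R\,\mathbb E_{P_i'}f(x+\ell_i)=e^{R+\psi_i(s)}\,\mathbb E_{i,s}\bigl[e^{-s\ell_i}f(x+\ell_i)\bigr].\tag{11}$$

The minimax error is within a factor two of $e^{-TR}U_T(0)$. We show that $\log U_T(0)=-(a^*+o(1))T^{1/3}$. Corollary 2 then identifies $R$ with $R^{\mathrm{go}}_\infty$.

Fix $\epsilon\in(0,1)$. Constants below may depend on $\epsilon$ and on the instances.

**Upper bound.** Among the lines $z\mapsto s_kz-(1-\epsilon)a_k$, line $k$ with $1<k<m$ is lowest on an interval of length $(1-\epsilon)w_k$. Call its midpoint $z_k$.

Choose a function $\chi_k$, bounded between a positive constant and $1$, with
$$\chi_k(z)=\cos\bigl(\pi(z-z_k)/w_k\bigr)\qquad\text{for }|z-z_k|\le(1-\epsilon/2)w_k/2.$$
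Let $\chi_1=\chi_m=1$, and set
$$F_{k,t}(x)=e^{s_kx-(1-\epsilon)a_kt^{1/3}}\chi_k(xt^{-1/3}),\qquad F_t=\min_kF_{k,t}.$$

We claim that $\min_i\mathcal T_iF_t\le F_{t+1}$ for all $t$ beyond some $t_0$. Given $x$, let $k$ attain the minimum in $F_{t+1}(x)$. Take an arm $i$ with $c_i=R$, $s(i)=s_k$ and $v(i)=v_k$.

If $k\in\{1,m\}$, then $\mathcal T_iF_{k,t}=F_{k,t+1}$. Otherwise, $xt^{-1/3}$ lies within $O(t^{-1/3})$ of the interval on which line $k$ is lowest. A Taylor expansion in (11), together with (3), gives
$$\frac{\mathcal T_iF_{k,t}(x)}{F_{k,t}(x)}=1-\frac{a_k}3t^{-2/3}+O(t^{-1}),\qquad\frac{F_{k,t+1}(x)}{F_{k,t}(x)}=1-(1-\epsilon)\frac{a_k}3t^{-2/3}+O(t^{-1}).$$
Since $F_t\le F_{k,t}$, the claim follows.

Drawing a single arm throughout shows that $U_t(x)\le\min_ke^{s_kx}$. Hence $U_{t_0}\le CF_{t_0}$, and induction gives
$$U_T(0)\le CF_T(0)\le Ce^{-(1-\epsilon)a^*T^{1/3}}.$$

**Lower bound.** Choose $w_1$ and $w_m$ so large that $\frac32\pi^2v_k/w_k^2\le\epsilon/2$ for $k\in\{1,m\}$. With $\omega_k=\pi/(w_kt^{1/3})$, we then have, for all $k$,
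$$\tfrac12v_k\omega_k^2\le\tfrac13(a_k+\epsilon/2)\,t^{-2/3}.\tag{12}$$

By the definition of $w_k$, there are $\alpha_0,\alpha_1$ such that the concave function
$$a(s)=\alpha_0+\alpha_1s-\tfrac12\sum_kw_k|s-s_k|$$
satisfies $a(s_k)=a_k+\epsilon$ for all $k$. If $m=1$, take $\alpha_1=0$. The maximum of $a(s)$ is $a^*+\epsilon$.

We smooth this function using $\Psi(u)=u\arctan u-\frac12\log(1+u^2)$. Put
$$A_t(s)=(1+\epsilon)\Bigl[t^{1/3}(\alpha_0+\alpha_1s)-\sum_k\Psi\Bigl(\frac{s-s_k}{\omega_k}\Bigr)\Bigr]-\tfrac12t^{1/4}s^2.$$
We have $\Psi''(u)=1/(1+u^2)$, $u\Psi'(u)\le\frac\pi2|u|$, and $\Psi(u)\ge\frac\pi2|u|-1-\frac12\log(1+u^2)$. These give, uniformly in $s\in[0,1]$,
$$-A_t''(s)=t^{1/4}+\sum_k\frac{1+\epsilon}{(s-s_k)^2+\omega_k^2},\tag{13}$$
$$A_{t+1}(s)-A_t(s)\ge\tfrac{1+\epsilon}3\,a(s)\,t^{-2/3}-o(t^{-2/3}),\tag{14}$$
$$A_t(s)\le(1+\epsilon)(a^*+\epsilon)\,t^{1/3}+O(\log t).\tag{15}$$

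Let $W_t(x)=\min_{s\in[0,1]}(sx-A_t(s))$. The minimizer is $W_t'(x)$. This derivative is Lipschitz, and $|W_t''|\le1/|A_t''(W_t')|$ almost everywhere.

We claim that $\mathcal T_ie^{W_t}\ge e^{W_{t+1}}$ for every arm $i$ and all $t$ beyond some $t_1$. Fix $x$ and put $s=W_t'(x)$. Let $\kappa$ be the supremum of $|W_t''|$ within distance $\max_i\|\ell_i\|_\infty$ of $x$. By (11), Jensen's inequality and $W_{t+1}(x)\le sx-A_{t+1}(s)$,
$$\log\mathcal T_ie^{W_t}(x)-W_{t+1}(x)\ge\Bigl[R+\psi_i(s)-\tfrac\kappa2\mathbb E_{i,s}\ell_i^2\Bigr]+\bigl[A_{t+1}(s)-A_t(s)\bigr].\tag{16}$$
We distinguish two cases, using a small constant $\delta>0$.

*Case 1: $c_i=R$, $s(i)=s_k$ and $|s-s_k|\le\delta$.* Let $r=((W_t'-s_k)^2+\omega_k^2)^{1/2}$. By (13), $|r'|\le|W_t''|\le r^2/(1+\epsilon)$, so $1/r$ is 1-Lipschitz. As $\delta\to0$ and $t\to\infty$, it follows that
$$\kappa\le\frac{1+o(1)}{1+\epsilon}\bigl((s-s_k)^2+\omega_k^2\bigr).$$
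In the same limit,
$$\mathbb E_{i,s}\ell_i^2=(1+o(1))\,v(i),\qquad R+\psi_i(s)=\tfrac12(1+o(1))\,v(i)(s-s_k)^2.$$
Fix $\delta$ small enough that the factor $1+\epsilon$ absorbs these errors and that $a(s)\ge a_k+\epsilon/2$. The first bracket in (16) is then at least $-\frac12v_k\omega_k^2$. By (12) and (14), the sum of the two brackets is nonnegative for large $t$.

*Case 2: all other pairs $(i,s)$.* Here $R+\psi_i(s)$ is bounded below by a positive constant. Since $\kappa\le t^{-1/4}$ and the second bracket is at least $-O(t^{-2/3})$, the sum is again nonnegative for large $t$.

This proves the claim. The $\ell_i$ are bounded, so $U_{t_1}(x)\ge c\min\{e^x,1\}\ge c'e^{W_{t_1}(x)}$. Induction and (15) give
$$\log U_T(0)\ge W_T(0)-O(1)\ge-(1+\epsilon)(a^*+\epsilon)T^{1/3}-O(\log T).$$
Letting $\epsilon\to0$ in both bounds completes the proof. ∎
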